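# Storing Random Patterns at the Counting Bound in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $K$ threshold gates on $n\gg K$ inputs has about $nK$ weights. A classical counting argument shows that it cannot store more than $(1+o(1))\log_2K$ randomly labeled patterns per weight. The known polynomial-time algorithms store only a constant number of patterns per weight, and it has remained open how much of the logarithmic factor is available to efficient learning. We show that all of it is. We give a polynomial-time algorithm that, with high probability, stores $nK(\log_2K-O(\log\log K))$ Gaussian patterns without error, in a network with two hidden layers and at most $K$ gates. The result holds for all sufficiently large $K\le n^{1/6}$. It matches the counting bound for networks of any depth, including the leading constant. The algorithm boosts a weak learner that trains a block of perceptrons, whose votes are pooled by a function that is equally sensitive to perturbations at every scale.

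## 1. Introduction

In the storage problem, a learner receives $P$ random patterns in $\mathbb R^n$, each with a random binary label, and must find a network that reproduces all the labels. We study this problem for feed-forward networks of $K$ linear threshold gates, where $K$ is small compared to $n$. Such a network has about $nK$ weights, and the ratio $P/(nK)$ is termed its *load*. A single gate can carry any load below 2 (Cover, 1965), and its weights can be found by linear programming.

For larger networks, counting the labelings that a network can produce bounds the load by $(1+o(1))\log_2K$ (Mitchison and Durbin, 1989; Baum and Haussler, 1989). The standard efficient construction attains a load of about 1.

**Theorem 1 (Baum, 1988)** *Any labeling of $P$ points in general position in $\mathbb R^n$ is computed by a network with one hidden layer of at most $2\lceil P/(2n)\rceil$ threshold gates. The weights can be found by solving linear systems.*

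Mitchison and Durbin (1989) already compared their bound with the load reached by a learning rule. Horner and Bethge (1997) posed the question in terms of two capacities: the largest load at which suitable weights exist, and the largest load at which they can be found in polynomial time. To our knowledge, no polynomial-time algorithm has been shown to reach a load that grows with $K$ in this regime.

Previous work has followed two main lines. The first concerns the existence of weights. Threshold networks can have a VC-dimension that is superlinear in the number of weights (Maass, 1994), but the shattered points are specially designed. For random patterns, replica calculations predict that the tree parity machine reaches the counting bound (Barkai et al., 1990; Monasson and Zecchina, 1995). These calculations are not proofs, and they provide no algorithm. The rigorous results of Stojnic (2023) for committee machines are upper bounds.

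The second line concerns explicit memorization. Vershynin (2020) and Rajput et al. (2021) store separated points in deep threshold networks, with a number of weights that is linear in $P$ up to additional logarithmic factors. Bubeck et al. (2020) adapt Baum's construction to ReLU networks, again at constant load. Deep ReLU networks need far fewer parameters (Vardi et al., 2022), but they pass real numbers of high precision between layers, which threshold gates cannot do.

In this work we show that for networks of $K$ threshold gates and Gaussian patterns, both capacities equal

$$\log_2K\pm O(\log\log K).$$

Our algorithm makes no errors on the sample, needs only two hidden layers, and works for any labels that are independent of the patterns. It improves on the number of gates in Theorem 1 by a factor of $(1-o(1))\log_2(P/n)$, and no algorithm, efficient or not, can do better.

The algorithm builds each weight vector as a sum of orthogonal increments of decreasing length. This technique was developed for spin glasses by Subag (2021), Montanari (2019) and El Alaoui et al. (2021). It was applied to the perceptron by El Alaoui and Sellke (2022), and to projections of Gaussian data by Montanari and Zhou (2024). The gain from each length scale is roughly the square root of the variance that the objective has at that scale. Our main observation is that the upper layers of a network can spread this variance evenly over about $\ln K$ scales, which multiplies the gain by $\sqrt{\ln K}$. For the same reason, efficient search attains the first-moment bound in a branching random walk, though not in a general random energy model (Addario-Berry and Maillard, 2020). We combine the resulting weak hypotheses by a boosting scheme in the style of Freund (2001). Its weights are given by the entropy-optimal drift of Föllmer (1985), so that no constant factor is lost.

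We are free to choose the gates above the first layer, and the proof relies on this freedom. We make no claim about networks whose output is prescribed to be the majority or the parity of the first layer. Our results are asymptotic, and the values of $K$ that the proof requires are far too large for practical use.

The paper is organized as follows. Section 2 defines the problem and recalls the counting bound. Section 3 introduces the pooling function. Sections 4 and 5 analyze the weak learner and the boosting scheme for an ideal process that is driven by independent Gaussian noise. Section 6 shows how to realize this process with actual weight vectors. The main theorem is proved in Section 7, and Section 8 concludes. One calculation is deferred to the appendix.

## 2. Notations and Definitions

We write $[k]\triangleq\{1,\ldots,k\}$ and $\log\triangleq\log_2$. The function $\mathrm{sign}$ takes values in $\{-1,+1\}$, with $\mathrm{sign}(0)=1$, and is applied to vectors coordinate-wise. $\Phi$ is the standard normal distribution function. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The column space of $M$ is $\mathrm{col}(M)$. For a subspace $\mathcal A$, $\Pi_{\mathcal A}$ is the orthogonal projection onto $\mathcal A$, and $\Pi^\perp_{\mathcal A}\triangleq I-\Pi_{\mathcal A}$. A *standard Gaussian* vector or matrix has independent $N(0,1)$ entries.

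**Definition 2** *A* threshold gate *computes $z\mapsto\mathrm{sign}(\langle w,z\rangle-\theta)$. A* network *on $\mathbb R^n$ is a sequence of threshold gates, each of which may read the input and the values of earlier gates. Its output is the value of the last gate. It* stores *a sample $\{(x_i,y_i)\}_{i\in[P]}\subseteq\mathbb R^n\times\{-1,+1\}$ if its output on $x_i$ is $y_i$ for every $i$.*

Run time is measured in operations on real numbers. Evaluating $\Phi$ or an elementary function, and drawing a normal variable, each count as one operation. We assume throughout that $K_0\le K\le n^{1/6}$, where $K_0$ is a sufficiently large absolute constant. The counting bound then takes the following form.

**Theorem 3 (Mitchison and Durbin, 1989; Baum and Haussler, 1989)** *Fix $P\ge nK(\log K+2\log\log K)$ points in $\mathbb R^n$, and label them uniformly at random. The probability that some network with at most $K$ gates stores the sample is at most $2^{-n}$.*

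**Proof** It suffices to consider the smallest such $P$. Once the values of the earlier gates on the sample are fixed, the next gate is a half-space in $\mathbb R^{n+K-1}$ applied to $P$ fixed points. By Sauer's lemma it has at most $(eP/(n+K))^{n+K}$ behaviors. The logarithm of the number of storable labelings is therefore at most $K(n+K)\log(eP/n)=nK(\log K+\log\log K+O(1))\le P-n$. ■

**Parameters of the construction**

The first layer will contain $N$ blocks of $m$ gates each. In Sections 3–6 we fix

$$\ell\triangleq\ln K,\qquad m\triangleq\Big\lfloor\frac K{\ell^{80}}\Big\rfloor,\qquad N\triangleq\Big\lfloor\frac Km\Big(1-\frac{\ln\ell}\ell\Big)\Big\rfloor,\qquad P\triangleq\Big\lfloor\frac{nK(\ell-C\ln\ell)}{\ln2}\Big\rfloor,\tag{1}$$

and define $\beta>0$ by

$$\beta^2\triangleq\Big(1-\frac3\ell\Big)\frac{(m-1)n}P.\tag{2}$$

The constant $C$ is chosen in Lemma 7, and $K_0$ is chosen after $C$. Thus $nK\ell\le P\le2nK\ell$ and $\beta\le\ell^{-40}$. The constants in the $O$-notation are absolute and do not depend on $C$. Finally, $\Pi_0$ denotes the projection of $\mathbb R^m$ onto the orthogonal complement of the all-ones vector $\mathbf 1$.

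## 3. A Pooling Function for All Scales

In this section we define the function that pools the votes of a block. It is a sum of sine waves in the total vote, with roughly geometric frequencies. Let

$$p_j\triangleq\frac{\ell^{10}}m\,e^{j/\ell^3},\qquad j=0,1,\ldots,J,$$

where $J$ is the largest integer with $p_J\le\frac12$. Let $\omega_j\in(0,\frac\pi4]$ satisfy $\sin^2\omega_j=p_j$, and denote $L\triangleq J/\ell^3$. Then $\ell-O(\ln\ell)\le L\le\ell$. The *pooling function* $f:\{-1,+1\}^m\to\mathbb R$ is

$$f(\sigma)\triangleq\sqrt{\frac2J}\sum_{j\in[J]}\sin\big(\omega_j\langle\mathbf 1,\sigma\rangle\big).$$

It is odd, it is invariant to permutations of its arguments, and $|f|\le\sqrt{2J}\le\sqrt2\,\ell^2$.

For $s\in[0,1]$, $u\in\mathbb R^m$ and a standard Gaussian $g\in\mathbb R^m$, define

$$F_s(u)\triangleq\mathbb E\,f(\mathrm{sign}(u+\sqrt s\,g)).$$

For $s>0$ let $\mu_s(x)\triangleq2\Phi(x/\sqrt s)-1$. Then

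$$F_s(u)=\sqrt{\frac2J}\sum_{j\in[J]}\mathrm{Im}\prod_{k\in[m]}\big(\cos\omega_j+\mathrm i\,\mu_s(u[k])\sin\omega_j\big),$$

so $\nabla F_s(u)$ can be computed in $O(Jm)$ operations. The first two derivatives of $F_s$ along a unit vector $e$ are obtained by multiplying the integrand in its definition by $\langle e,g\rangle/\sqrt s$ and by $(\langle e,g\rangle^2-1)/s$. Hence for all $u$,

$$\|\nabla F_s(u)\|\le\sqrt2\,\ell^2/\sqrt s,\qquad\|\nabla^2F_s(u)\|\le2\ell^2/s.\tag{3}$$

The following lemma states that $f$ has nearly unit variance, and that this variance is divided evenly among the scales $s$.

**Lemma 4** *The pooling function has the following properties.*

1. *If $\sigma$ is uniform on $\{-1,+1\}^m$, then $\mathbb Ef(\sigma)^2=1+O(1/K)$.*
2. *If $\ell^2/m^2\le s\le\ell^{-26}$ and $u\sim N(0,(1-s)I_m)$, then*
$$s\,\mathbb E\|\Pi_0\nabla F_s(u)\|^2=\frac{1+O(\ell^{-3})}{2L}.$$

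The proof is given in Appendix A.

## 4. The Weak Learner: Steering a Single Pattern

We now follow the $m$ pre-activations of one pattern in one block. They are built up by a Gaussian random walk with a small drift. Section 6 will show that such a drift can be realized if it satisfies two conditions. Its second moment matrix, averaged over the patterns, must be smaller than $(n/P)I$. In addition, it must have mean zero given the noise up to two steps earlier. We therefore drift along the latest *innovation* of the gradient of $F_s$.

Let $s_0\triangleq1$ and $s_t\triangleq\ell^{-26}(1-1/\ell)^{t-1}$ for $t\in[T]$, where $T$ is the largest integer with $s_T\ge\ell^2/m^2$. Let $s_{T+1}\triangleq0$ and $\lambda_t\triangleq\sqrt{s_{t-1}-s_t}$. Then

$$\sum_{t\in[T+1]}\lambda_t^2=1,\qquad2\ell^2-O(\ell\ln\ell)\le T+1\le2\ell^2.$$

**Definition 5** *Let $w\ge0$, and let $g_1,\ldots,g_{T+1}\in\mathbb R^m$ be independent standard Gaussians. The* steered walk with weight $w$ *is given by $u_0=0$ and*

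$$u_t=u_{t-1}+\lambda_t(b_t+g_t),\qquad t\in[T+1].$$

*The drifts are $b_1=b_2=b_{T+1}=0$ and, for $2\le t\le T-1$,*

$$b_{t+1}\triangleq w\beta\sqrt{2L\ell s_t}\;\Pi_0D_t,\qquad D_t\triangleq\nabla F_{s_t}(u_t)-\nabla F_{s_{t-1}}(u_{t-1}+\lambda_tb_t).$$

*The* votes *of the walk are $\sigma\triangleq\mathrm{sign}(u_{T+1})$.*

The edge of the weak learner will be

$$\gamma\triangleq\Big(1-\frac1\ell\Big)\frac{\beta(T-2)}{\ell\sqrt{2L}},\qquad\text{so that}\qquad\gamma^2=\frac{2\ell mn}P\Big(1+O\Big(\frac{\ln\ell}\ell\Big)\Big).\tag{4}$$

**Lemma 6** *For $0\le w\le\ell^5$, the steered walk with weight $w$ satisfies the following for all $t\in[T+1]$.*

1. *The drift $b_t$ is a function of $g_1,\ldots,g_{t-1}$, with $\|b_t\|\le1$ and $\mathbb E[b_t\mid g_1,\ldots,g_{t-2}]=0$.*
2. $\|\mathbb E\,b_tb_t^\top\|\le(1+O(\ell^{-2}))\,w^2\beta^2/(m-1)$.
3. *$\mathbb Ef(\sigma)\ge\gamma w$ and $\mathbb Ef(\sigma)^2=1+O(\ell^{-27})$.*
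4. $\mathbb P[\,|\langle\mathbf 1,\sigma\rangle|>m^{2/3}]\le2\exp(-m^{1/3}/4)$.

**Proof** Since $s_{t-1}=s_t+\lambda_t^2$, for every fixed $u$ we have

$$\mathbb EF_{s_t}(u+\lambda_tg_t)=F_{s_{t-1}}(u).\tag{5}$$

Differentiating shows that $\mathbb E[D_t\mid g_1,\ldots,g_{t-1}]=0$. By Eq. (3), $\|D_t\|\le2\sqrt2\,\ell^2/\sqrt{s_t}$. Every drift therefore has norm at most $\bar b\triangleq4w\beta\ell^3\le4\ell^{-32}$. This proves claim (1).

Next we compare the walk with an unsteered one. Let $z_t\triangleq b_t+g_t$. By induction, $b_t$ is a function of $z_1,\ldots,z_{t-1}$. Let $\mathbb E_0$ denote expectation when the $z_t$ are independent standard Gaussians. Relative to this law, the actual law of $(z_t)_t$ has the density

$$\Lambda=\exp\Big(\sum_t\langle b_t,z_t\rangle-\tfrac12\sum_t\|b_t\|^2\Big).$$

Now $\Lambda^2$ is $\exp(\sum_t\|b_t\|^2)$ times the density that corresponds to the drifts $2b_t$. Hence $\mathbb E_0\Lambda^2\le\exp(T\bar b^2)=1+O(\ell^{-62})$. By the Cauchy–Schwarz inequality, every bounded function $\varphi$ of the path satisfies

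$$|\mathbb E\varphi-\mathbb E_0\varphi|\le O(\ell^{-31})\sup|\varphi|.\tag{6}$$

Under $\mathbb E_0$ the votes are uniform. The second part of claim (3) thus follows from Lemma 4 and Eq. (6). By Hoeffding's inequality, the event in claim (4) has unsteered probability at most $2\exp(-m^{1/3}/2)$. The claim follows from Cauchy–Schwarz and $\mathbb E_0\Lambda^2\le2$.

We now compute the size of the innovations. For $2\le t\le T-1$, let $D^0_t\triangleq\nabla F_{s_t}(u_t)-\nabla F_{s_{t-1}}(u_{t-1})$. Under $\mathbb E_0$ we have $u_t\sim N(0,(1-s_t)I)$, and $\Pi_0\nabla F_{s_t}(u_t)$ is a martingale. Since $s_t/s_{t-1}=1-1/\ell$, Lemma 4 gives

$$s_t\,\mathbb E_0\|\Pi_0D_t^0\|^2=\frac{1+O(\ell^{-3})}{2L}-\Big(1-\frac1\ell\Big)\frac{1+O(\ell^{-3})}{2L}=\frac{1+O(\ell^{-2})}{2L\ell}.$$

By Eq. (3), $\sqrt{s_t}\|D^0_t\|=O(\ell^2)$ and $\sqrt{s_t}\|D_t-D^0_t\|\le2\ell^2\bar b$. Replacing $\mathbb E_0$ with $\mathbb E$ by Eq. (6), and then $D_t^0$ with $D_t$, changes the left-hand side by $O(\ell^{-27})$. Therefore

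$$s_t\,\mathbb E\|\Pi_0D_t\|^2=\frac{1+O(\ell^{-2})}{2L\ell}.\tag{7}$$

It follows that $\mathbb E\|b_{t+1}\|^2=(1+O(\ell^{-2}))w^2\beta^2$. The law of $b_{t+1}$ is invariant to permutations of the coordinates, and $b_{t+1}\perp\mathbf 1$. Hence $\mathbb Eb_{t+1}b_{t+1}^\top=\mathbb E\|b_{t+1}\|^2\,\Pi_0/(m-1)$, which proves claim (2).

It remains to bound the mean. Since $f$ is odd, $F_1(0)=0$. Telescoping with Eq. (5) gives

$$\mathbb Ef(\sigma)=\sum_{t=2}^{T-1}\mathbb E\big[F_{s_t}(u_t+\lambda_{t+1}b_{t+1})-F_{s_t}(u_t)\big].$$

In this range $\lambda_{t+1}^2=s_t/\ell$. By Eq. (3), each term differs from $\lambda_{t+1}\mathbb E\langle b_{t+1},\nabla F_{s_t}(u_t)\rangle$ by at most $\ell^2\bar b^2=O(w\beta\ell^{-27})$. The vector $\nabla F_{s_t}(u_t)-D_t$ is a function of $g_1,\ldots,g_{t-1}$. Thus by claim (1) and Eq. (7),

$$\lambda_{t+1}\mathbb E\langle b_{t+1},\nabla F_{s_t}(u_t)\rangle=\lambda_{t+1}\mathbb E\langle b_{t+1},D_t\rangle=w\beta\sqrt{2L}\;s_t\,\mathbb E\|\Pi_0D_t\|^2=\frac{w\beta(1+O(\ell^{-2}))}{\ell\sqrt{2L}}.$$

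Summing the $T-2$ terms gives $\mathbb Ef(\sigma)\ge\gamma w$. ■

## 5. Boosting at the Entropy Rate

In this section we combine $N$ blocks so that nearly all the patterns receive a positive score. The labels will be absorbed into the patterns in Section 6. We show that about $2\ln2/\gamma^2$ rounds suffice, and this is the source of the leading constant in our result.

For $r\in[0,1]$ and $z\in\mathbb R$, let

$$h(r,z)\triangleq\ell^{-2}+\Phi\Big(\frac{z-1/\ell}{\sqrt{1+\ell^{-4}-r}}\Big),\qquad v(r,z)\triangleq\frac{\partial_zh(r,z)}{h(r,z)}.$$

Then $\partial_rh+\frac12\partial_z^2h=0$ and $0<v\le\ell^4$. Every partial derivative of $h$ of order $j\le3$ is $O(\ell^{4j})$. Since $h\ge\ell^{-2}$, all the partial derivatives of $\ln h$ and of $1/h$ of orders one to three are $O(\ell^{20})$.

---

**Algorithm 1:** `Boost`

**Assumptions**: A *noise source* receives a $P\times m$ matrix, and returns a standard Gaussian $P\times m$ matrix that is independent of its earlier answers.

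**Output**: Coefficients $c_a$ and matrices $Z_a\in\mathbb R^{P\times m}$ for $a\in[N]$, and scores $H_i$ for $i\in[P]$.

Set $r\leftarrow0$ and $H_i\leftarrow0$ for all $i\in[P]$. For $a=1,\ldots,N$:

1. $v_i\leftarrow v(r,H_i)$ for all $i$, and $\bar v\leftarrow(\frac1P\sum_iv_i^2)^{1/2}$.
2. $c_a\leftarrow\min\{\gamma/\bar v,\ \gamma\sqrt\ell,\ \sqrt{1-r}\}$, and $w_i\leftarrow c_av_i/\gamma$ for all $i$.
3. Run $P$ steered walks in parallel, with weights $w_1,\ldots,w_P$. At step $t\in[T+1]$, send the noise source the matrix $B_{a,t}$ whose rows are the drifts $b_t$. Use the rows of its answer $G_{a,t}$ as the vectors $g_t$.
4. Let the rows of $Z_a$ be the endpoints $u_{T+1}$ of the walks, and let $\sigma_{a,i}$ be the votes of walk $i$.
5. $H_i\leftarrow H_i+c_af(\sigma_{a,i})$ for all $i$, and $r\leftarrow r+c_a^2$.

---

In every round we have

$$0\le w_i\le\ell^5,\qquad\sum_{i\in[P]}w_i^2\le P,\qquad c_a=O(\ell^{-39}).\tag{8}$$

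Given the earlier rounds, the $P$ walks of a round are independent, and Lemma 6 applies to each of them.

**Lemma 7** *If $C$ is a sufficiently large absolute constant, then with probability $1-O(1/n)$, at most $12nK/\ell$ of the final scores satisfy $H_i\le0$.*

**Proof** Let $\Psi$ be either $\ln h$ or $-1/h$. Both functions are increasing in $z$. Consider a round with coefficient $c$, and write $f_i\triangleq f(\sigma_{a,i})$. Since $|f_i|=O(\ell^2)$, Taylor's theorem gives

$$\Psi(r+c^2,H_i+cf_i)-\Psi(r,H_i)=c^2\partial_r\Psi+cf_i\,\partial_z\Psi+\tfrac12c^2f_i^2\,\partial_z^2\Psi+O(c^3\ell^{26}),$$

where the derivatives are taken at $(r,H_i)$. Condition on the earlier rounds. By Lemma 6, $\mathbb Ef_i\ge\gamma w_i=cv_i$ and $\mathbb Ef_i^2=1+O(\ell^{-27})$. The expected change in $\Psi$ is therefore at least

$$c^2\big(\partial_r\Psi+\tfrac12\partial_z^2\Psi+v_i\,\partial_z\Psi\big)-O(c^2\ell^{-7}).$$

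By the differential equation for $h$, the expression in parentheses equals $v_i^2/2$ if $\Psi=\ln h$, and equals $0$ if $\Psi=-1/h$.

Each change is $O(c\ell^{22})$, and the changes for different $i$ are conditionally independent. Their average thus has conditional variance $O(c^2\ell^{44}/P)$. Since $\sum_ac_a^2\le1$, the deviations of these averages from their conditional means sum to a martingale with variance $O(\ell^{44}/P)$. By Chebyshev's inequality, with probability $1-O(1/n)$ its final value is at most $1/\ell$ in absolute value, for both choices of $\Psi$. Assume that this event holds. The final values of $r$ and $H_i$ then satisfy

$$\frac1P\sum_i\ln h(r,H_i)\ge\ln h(0,0)+\frac12\sum_{a\in[N]}c_a^2\bar v_a^2-O(1/\ell),\tag{9}$$

$$\frac1P\sum_i\frac1{h(r,H_i)}\le\frac1{h(0,0)}+O(1/\ell)\le3.\tag{10}$$

Here $\bar v_a$ is the value of $\bar v$ in round $a$, and we have used $h(0,0)\ge\frac12-\frac1\ell$. Since $h\le1+\ell^{-2}$, Eq. (9) implies $\frac12\sum_ac_a^2\bar v_a^2\le\ln2+O(1/\ell)$.

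We claim that the final value of $r$ is 1. Suppose that it is not. Then in each round either $c_a^2\bar v_a^2=\gamma^2$ or $c_a^2=\gamma^2\ell$, and there are at most $1/(\gamma^2\ell)$ rounds of the second kind. Hence $N\gamma^2/2\le\ln2+O(1/\ell)$. On the other hand, by Eq. (1) and Eq. (4),

$$\frac{N\gamma^2}2=\frac{nK\ell}P\Big(1+O\Big(\frac{\ln\ell}\ell\Big)\Big)\ge\ln2\cdot\Big(1+(C-O(1))\frac{\ln\ell}\ell\Big).$$

For a large enough $C$ this is a contradiction.

Thus Eq. (10) holds with $r=1$. For $z\le0$ we have $h(1,z)\le\ell^{-2}+\Phi(-\ell)\le2\ell^{-2}$. Therefore at most $6P/\ell^2\le12nK/\ell$ scores are non-positive. ■

## 6. From Steered Walks to Weight Vectors

Let $x_1,\ldots,x_P\in\mathbb R^n$ be independent standard Gaussians, and let the labels $y_i$ be independent of them. The matrix $X\in\mathbb R^{P\times n}$ with rows $y_ix_i$ is then standard Gaussian. In this section we build a noise source out of $X$, in such a way that each $Z_a$ is close to $XW_a$ for a known weight matrix $W_a$.

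### 6.1 Background: Gaussian Conditioning

We use the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Suppose that subspaces $\mathcal A\subseteq\mathbb R^P$ and $\mathcal V\subseteq\mathbb R^n$ start at $\{0\}$ and are enlarged step by step. The *history* consists of $\Pi_{\mathcal A}X$, $X\Pi_{\mathcal V}$, and any independent random variables drawn so far. If every enlargement is determined by the history, then given the history, $\Pi_{\mathcal A}^\perp X\Pi_{\mathcal V}^\perp$ is distributed as $\Pi^\perp_{\mathcal A}\tilde X\Pi_{\mathcal V}^\perp$ for a new standard Gaussian $\tilde X$. This follows by induction, since the projections of a standard Gaussian onto orthogonal subspaces are independent.

### 6.2 The Noise Source

The noise source is listed as Algorithm 2. It is a block form of the bidiagonalization of Golub and Kahan (1965), in which the caller supplies the left vectors. All its arbitrary choices are made by a fixed deterministic rule, such as Gram–Schmidt.

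---

**Algorithm 2:** `Realize`

**State**: Subspaces $\mathcal A\subseteq\mathbb R^P$ and $\mathcal V\subseteq\mathbb R^n$, initially $\{0\}$.

**Input**: $B\in\mathbb R^{P\times m}$.

**Output**: $G\in\mathbb R^{P\times m}$ and $Q\in\mathbb R^{n\times m}$.

1. Using only $\mathcal A$ and $B$, choose $U\in\mathbb R^{P\times m}$ with orthonormal columns in $\mathcal A^\perp$, such that $\mathrm{col}(\Pi^\perp_{\mathcal A}B)\subseteq\mathrm{col}(U)$.
2. $\mathcal A'\leftarrow\mathcal A+\mathrm{col}(U)$, $\ R\leftarrow U^\top B$, $\ Y\leftarrow\Pi_{\mathcal V}^\perp X^\top U$.
3. Choose $Q_0\in\mathbb R^{n\times m}$ with orthonormal columns that are orthogonal to $\mathcal V+\mathrm{col}(Y)$.
4. If $\|B\|^2I\prec Y^\top Y$, the call *succeeds*. In this case set $Q\leftarrow Y(Y^\top Y)^{-1}R+Q_0M$, where $M^\top M=I-R^\top(Y^\top Y)^{-1}R$. Otherwise set $Q\leftarrow Q_0$.
5. Draw a new standard Gaussian $\tilde G$, and set $G\leftarrow\Pi_{\mathcal A'}^\perp XQ+\Pi_{\mathcal A'}\tilde G$.
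6. Replace $\mathcal A$ with $\mathcal A'$, and $\mathcal V$ with $\mathcal V+\mathrm{col}(Y)+\mathrm{col}(Q)$.

---

The matrix $M$ exists because $\|R\|\le\|B\|$. `Boost` makes $N(T+1)$ calls, and

$$mN(T+1)\le d\triangleq2K\ell^2.$$

Thus $\dim\mathcal A\le d$ and $\dim\mathcal V\le2d\le n/(2\ell)$ at all times, so the choices in steps 1 and 3 are possible.

**Lemma 8** *Suppose that the input to each call is determined by the history. Then in each call, $G$ is standard Gaussian and independent of the history before the call. If the call succeeds, then*

$$XQ=B+G-E,\qquad\text{where}\quad E\triangleq\Pi_{\mathcal A}B+\Pi_{\mathcal A'}G$$

*and $\mathcal A$ is the subspace at the start of the call.*

**Proof** In both cases of step 4, $Q$ has orthonormal columns in $\mathcal V^\perp$. It is determined by the history once $\mathcal A$ has been enlarged to $\mathcal A'$. By Section 6.1, given this history the columns of $\Pi_{\mathcal A'}^\perp XQ$ are independent standard Gaussians in $\mathcal A'^\perp$. Step 5 completes them to standard Gaussians in $\mathbb R^P$. This proves the first claim.

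Each call preserves the inclusion $X^\top\mathcal A\subseteq\mathcal V$, because $X^\top U=\Pi_{\mathcal V}X^\top U+Y$. Hence $\Pi_{\mathcal A}XQ=0$. In a successful call we also have $U^\top XQ=Y^\top Q=R$. Therefore

$$XQ=UR+\Pi^\perp_{\mathcal A'}XQ=\Pi_{\mathcal A}^\perp B+\Pi^\perp_{\mathcal A'}G,$$

which is the second claim. ■

By Lemma 8, `Realize` is a valid noise source whether or not its calls succeed. We run `Boost` with this source. Denote by $Q_{a,t}$ and $E_{a,t}$ the matrices of the call at step $t$ of round $a$. The weight matrix of block $a$ is

$$W_a\triangleq\sum_{t\in[T+1]}\lambda_tQ_{a,t}\in\mathbb R^{n\times m}.$$

We say that pattern $i$ is *faithful* if for every $a\in[N]$, the vector $y_iW_a^\top x_i$ has no zero coordinate, its sign is $\sigma_{a,i}$, and $|\langle\mathbf 1,\sigma_{a,i}\rangle|\le m^{2/3}$.

**Lemma 9** *With probability $1-O(n^{-1/20})$, all but at most $2nK/\ell$ of the patterns are faithful.*

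**Proof** We first show that all the calls succeed, then bound the errors $E_{a,t}$, and finally count the patterns that are not faithful.

**All the calls succeed.** Fix a call with input $B$, and condition on the earlier rounds. The rows $b^{(i)}$ of $B$ are independent. By Lemma 6, Eq. (2) and Eq. (8),

$$\|\mathbb EB^\top B\|\le(1+O(\ell^{-2}))\frac{P\beta^2}{m-1}\le\Big(1-\frac2\ell\Big)n,$$

$$\mathbb E\|B^\top B-\mathbb EB^\top B\|_F^2\le\sum_i\mathbb E\|b^{(i)}\|^4\le\sum_i\mathbb E\|b^{(i)}\|^2\le mn.$$

Hence $\|B\|^2<(1-1/\ell)n$, except with probability $m\ell^2/n$.

Given the history before the call, the columns of $Y$ are independent standard Gaussians in a space of dimension $n'\ge(1-\frac1{2\ell})n$. Thus $\mathbb E\|Y^\top Y-n'I\|_F^2\le2m^2n$, and $Y^\top Y\succeq(1-1/\ell)nI$ except with probability $8m^2\ell^2/n$. By the union bound, all the calls succeed with probability $1-O(K^2\ell^4/n)$. In this case Lemma 8 gives

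$$XW_a=Z_a-\Delta_a,\qquad\text{where}\quad\Delta_a\triangleq\sum_t\lambda_tE_{a,t}.$$

**The errors are small.** The matrices $E_{a,t}$ are defined whether or not the calls succeed, and we bound them without conditioning on success. Consider call $(a,t)$. The subspace $\mathcal A'$ is a function of the earlier answers, so $\mathbb E\|\Pi_{\mathcal A'}G_{a,t}\|_F^2\le md$.

If $t\le2$ then $B_{a,t}=0$. Otherwise, $\mathcal A$ is determined by the inputs up to $B_{a,t-1}$, and hence by the answers up to $G_{a,t-2}$. Given these answers, the rows of $B_{a,t}$ are independent. By Lemma 6 they have mean zero and norm at most 1. The cross terms between rows vanish in expectation, so

$$\mathbb E\|\Pi_{\mathcal A}B_{a,t}\|_F^2\le\mathbb E\,\mathrm{tr}\,\Pi_{\mathcal A}\le d.$$

Thus $\mathbb E\|E_{a,t}\|_F^2\le4md$. Since $\sum_t\lambda_t^2=1$, the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_a\|\Delta_a\|_F^2\le N(T+1)\cdot4md\le4d^2=16K^2\ell^4.$$

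**Few patterns are affected.** Let $\tau\triangleq(nK)^{-1/3}$. The expected number of entries of $\Delta_1,\ldots,\Delta_N$ with absolute value at least $\tau$ is at most $16K^2\ell^4/\tau^2$.

The last step of a walk adds independent Gaussian noise with standard deviation $\sqrt{s_T}\ge\ell/m$. Each entry of $Z_a$ therefore lies in $[-\tau,\tau]$ with probability at most $\tau m/\ell$. The expected number of such entries in all the rounds is at most $PK\tau m/\ell\le2nK^3\tau$.

Both expectations are $O(\ell^4n^{2/3}K^{8/3})$. By Markov's inequality, there are at most $nK/\ell$ entries of the two kinds, except with probability

$$O\big(\ell^5(K^5/n)^{1/3}\big)=O(\ell^5n^{-1/18})=O(n^{-1/20}).$$

At all other positions, $Z_a-\Delta_a$ is non-zero and has the sign of $Z_a$.

Finally, count the pairs $(a,i)$ with $|\langle\mathbf 1,\sigma_{a,i}\rangle|>m^{2/3}$. By Lemma 6, the probabilities of these events, each conditioned on the earlier rounds, sum to at most $2NP\exp(-m^{1/3}/4)\le n$. The events within a round are conditionally independent. The count thus differs from this sum by a martingale with variance at most $n$, and so it is at most $2n\le nK/\ell$ with probability at least $1-1/n$. ■

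## 7. Storage in Polynomial Time

We now assemble the network. The few patterns that Lemma 7 and Lemma 9 leave out are stored by the construction behind Theorem 1.

**Theorem 10** *There are absolute constants $C$ and $K_0$, and a randomized algorithm, such that the following holds. Let $K_0\le K\le n^{1/6}$ and*

$$P\le nK(\log K-C\log\log K).$$

*Let $x_1,\ldots,x_P\in\mathbb R^n$ be independent standard Gaussians, and let $(y_1,\ldots,y_P)\in\{-1,+1\}^P$ be independent of them. The algorithm performs $O(n^3K)$ operations. With probability $1-O(n^{-1/20})$, it returns a network with two hidden layers and at most $K$ gates that stores $\{(x_i,y_i)\}_{i\in[P]}$.*

**Proof** By adding artificial patterns, we may assume that $P$ has the value in Eq. (1). Run `Boost` with `Realize` as the noise source, and assume that the conclusions of Lemma 7 and Lemma 9 hold.

For each $a\in[N]$, place the $m$ gates $\mathrm{sign}(W_a^\top x)$ in the first layer, and let $S_a(x)$ be the sum of their values. The function $f$ depends on the votes only through $S_a$, which takes at most $m^{2/3}+1$ values in $[-m^{2/3},m^{2/3}]$. For every two consecutive values, place in the second layer a gate $\mathrm{sign}(S_a-\theta)$ with $\theta$ between them. Some affine combination $\tilde f_a(x)$ of these gates equals $f(\mathrm{sign}(W_a^\top x))$ whenever $|S_a(x)|\le m^{2/3}$.

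Let $H(x)\triangleq\sum_ac_a\tilde f_a(x)$. Since $f$ is odd, every faithful pattern satisfies

$$y_iH(x_i)=\sum_{a\in[N]}c_af(\sigma_{a,i})=H_i.$$

Hence the set $\{i\mid y_iH(x_i)\le0\}$ has at most $14nK/\ell$ elements. (If it is larger, the algorithm stops and reports failure.) Divide it into $O(K/\ell)$ groups, each consisting of at most $n-1$ patterns with a common label.

Almost surely, every $n$ patterns are linearly independent. Thus for each group, a random vector $\xi$ orthogonal to the group is almost surely not orthogonal to any other pattern. For a small enough $\theta>0$, the gates $\mathrm{sign}(\langle\xi,x\rangle+\theta)$ and $\mathrm{sign}(\theta-\langle\xi,x\rangle)$ are both positive on the group, and on no other pattern. Place them in the first layer, and place their conjunction in the second layer.

Let $\chi_q(x)\in\{0,1\}$ indicate the conjunction for group $q$, and let $y^{(q)}$ be the label of that group. Fix $\Theta>\max_i|H(x_i)|$. The output gate is

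$$\mathrm{sign}\Big(H(x)+\Theta\sum_qy^{(q)}\chi_q(x)\Big).$$

This is a threshold gate over the second layer, and it is correct on every pattern. The total number of gates is at most

$$mN+Nm^{2/3}+O(K/\ell)\le K-\frac{K\ln\ell}\ell+O(K/\ell)\le K.$$

Each call to `Realize`, together with the computation of its input, takes $O(nPm)$ operations, since $d,J\le n$. All the calls together take $O(nPd)=O(n^2K^2\ell^3)$ operations. Each group takes $O(n^3)$ operations. The total is $O(n^3K)$. ■

Apart from the final correction, training costs about as much as $O(\log^2K)$ evaluations of the network on the sample. Applying Theorem 3 and Theorem 10 with $K=\lfloor(1\mp\eta)P/(n\log(P/n))\rfloor$, for an arbitrarily small constant $\eta>0$, we obtain the following conclusion.

**Corollary 11** *Suppose that $P/n\to\infty$ and $P\le n^{7/6}$. Consider $P$ independent standard Gaussian patterns in $\mathbb R^n$ with independent uniform labels. With probability $1-o(1)$, the smallest number of gates in a threshold network of any depth that stores the sample is*

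$$(1+o(1))\,\frac P{n\log(P/n)},$$

*and a network of this size with two hidden layers can be found in polynomial time.*

## 8. Conclusions

We have shown that efficient learning attains the full storage capacity of threshold networks, to first order. For $K$ gates and Gaussian patterns in $n\ge K^6$ dimensions, the results are as follows.

- A load of $\log K-O(\log\log K)$ is attained without error in polynomial time, while no network attains a load of $\log K+2\log\log K$.
- Two hidden layers suffice, so further depth does not increase the capacity to first order.
- The number of gates needed for $P$ patterns is $(1+o(1))P/(n\log(P/n))$, with or without a restriction to polynomial time.

Several questions remain open. Our second hidden layer serves to spread sensitivity across scales, and we do not know whether a polynomial-time algorithm can reach an unbounded load with a single hidden layer. The noise source relies on Gaussian conditioning, so binary patterns would require a further argument. It would also be interesting to determine the second-order term of the capacity, and to extend the range of $K$.

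## Appendix A. Proof of Lemma 4

Write $f(\sigma)=\sum_{A\subseteq[m]}\hat f(A)\prod_{k\in A}\sigma[k]$. The *noise stability* of $f$ is the polynomial $\mathrm{Stab}(\rho)\triangleq\sum_A\hat f(A)^2\rho^{|A|}$. It equals $\mathbb Ef(\sigma)f(\sigma')$, where the pairs $(\sigma[k],\sigma'[k])$ are independent pairs of uniform signs with correlation $\rho$. We first estimate it near $\rho=1$.

**Lemma 12** *We have $\mathrm{Stab}(1)=1+O(1/K)$. If $\ell/(2m)\le\epsilon\le\ell^{-13}$, then*

$$\epsilon\,\mathrm{Stab}'(1-\epsilon)=\frac{1+O(\ell^{-3})}L.$$

**Proof** For a single pair of signs, $\mathbb E\exp(\mathrm i\omega\sigma[k]\mp\mathrm i\omega'\sigma'[k])=\cos\omega\cos\omega'\pm\rho\sin\omega\sin\omega'$. Since $2\sin x\sin y=\cos(x-y)-\cos(x+y)$,

$$\mathrm{Stab}(\rho)=\frac1J\sum_{j,j'\in[J]}\Big[(\cos\omega_j\cos\omega_{j'}+\rho\sin\omega_j\sin\omega_{j'})^m-(\cos\omega_j\cos\omega_{j'}-\rho\sin\omega_j\sin\omega_{j'})^m\Big].$$

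Let $\rho\in[0,1]$. All the frequencies are at most $\pi/4$, so the base of each subtracted power lies in $[0,1-p_0]$. For $j\ne j'$ we have

$$|\omega_j-\omega_{j'}|\ge|\sqrt{p_j}-\sqrt{p_{j'}}|\ge\frac{\sqrt{p_0}}{2\ell^3}=\frac{\ell^2}{2\sqrt m},$$

so the base of the first power is non-negative and at most $\cos(\omega_j-\omega_{j'})\le\exp(-\ell^4/(8m))$. Together, all these terms contribute at most $2Jm\exp(-\ell^4/16)=O(1/K)$ in absolute value to $\mathrm{Stab}(\rho)$ and to $\mathrm{Stab}'(\rho)$.

The remaining terms sum to $\frac1J\sum_j(1-(1-\rho)p_j)^m$. This proves the first claim, and shows that

$$\epsilon\,\mathrm{Stab}'(1-\epsilon)=\frac1J\sum_{j\in[J]}\phi(\epsilon p_j)+O(1/K),\qquad\text{where}\quad\phi(x)\triangleq mx(1-x)^{m-1}.$$

On $[0,1]$ the function $\phi$ is unimodal with values in $[0,1]$, so its total variation is at most 2. The points $\ln(\epsilon p_j)$ are spaced $\ell^{-3}$ apart. Therefore

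$$\frac1{\ell^3}\sum_{j\in[J]}\phi(\epsilon p_j)=\int_{\epsilon p_0}^{\epsilon p_J}\frac{\phi(x)}x\,dx+O(\ell^{-3})=(1-\epsilon p_0)^m-(1-\epsilon p_J)^m+O(\ell^{-3}).$$

We have $m\epsilon p_0\le\ell^{-3}$. Since $p_J\ge\frac13$, we also have $m\epsilon p_J\ge\ell/6$. The right-hand side is thus $1+O(\ell^{-3})$. Dividing by $L=J/\ell^3$ completes the proof. ■

**Proof** [of Lemma 4] Claim (1) holds because $\mathbb Ef(\sigma)^2=\mathrm{Stab}(1)$. For claim (2), write $\mu\triangleq\mu_s$, and note that

$$F_s(u)=\sum_A\hat f(A)\prod_{k\in A}\mu(u[k]).$$

Let $x\sim N(0,1-s)$. Since $\mu$ is odd, $\mathbb E\mu(x)=\mathbb E\mu(x)\mu'(x)=0$. The quantity $\mathbb E\mu(x)^2$ is the correlation of the signs of two standard normal variables with correlation $1-s$. Also, $\mu'(x)=\sqrt{2/(\pi s)}\,e^{-x^2/(2s)}$. Hence

$$\rho\triangleq\mathbb E\mu(x)^2=\frac2\pi\arcsin(1-s),\qquad\mathbb E\mu'(x)=\sqrt{\frac2\pi},\qquad\kappa\triangleq\mathbb E\mu'(x)^2=\frac2{\pi\sqrt{s(2-s)}}.$$

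The partial derivatives of $F_s$ are

$$\partial_kF_s(u)=\mu'(u[k])\sum_{A\not\ni k}\hat f(A\cup\{k\})\prod_{k'\in A}\mu(u[k']).$$

By the independence of the coordinates and the symmetry of $f$,

$$\mathbb E(\partial_kF_s)^2=\kappa\sum_{A\not\ni k}\hat f(A\cup\{k\})^2\rho^{|A|}=\frac\kappa m\mathrm{Stab}'(\rho).$$

For $k\ne k'$, a pair of sets contributes to $\mathbb E\,\partial_kF_s\,\partial_{k'}F_s$ only if the two sets are equal and contain neither $k$ nor $k'$. Using the symmetry of $f$ again,

$$0\le\mathbb E\,\partial_kF_s\,\partial_{k'}F_s=\frac2\pi\sum_{A\not\ni k,k'}\hat f(A\cup\{k\})^2\rho^{|A|}\le\frac2{\pi m}\mathrm{Stab}'(\rho).$$

Since $\|\Pi_0\nabla F_s\|^2=\|\nabla F_s\|^2-\frac1m\langle\mathbf 1,\nabla F_s\rangle^2$, it follows that

$$\mathbb E\|\Pi_0\nabla F_s(u)\|^2=\kappa\,\mathrm{Stab}'(\rho)\,\big(1-O(1/m+\sqrt s)\big).$$

Let $\epsilon\triangleq1-\rho=\frac2\pi\arccos(1-s)=\frac2\pi\sqrt{2s}\,(1+O(s))$. Then $s\kappa=\frac\epsilon2(1+O(s))$. For $\ell^2/m^2\le s\le\ell^{-26}$ we have $\ell/(2m)\le\epsilon\le\ell^{-13}$, so Lemma 12 applies. We conclude that

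$$s\,\mathbb E\|\Pi_0\nabla F_s(u)\|^2=\frac\epsilon2\,\mathrm{Stab}'(1-\epsilon)\,(1+O(\ell^{-13}))=\frac{1+O(\ell^{-3})}{2L}.$$

■
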